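# On randomly colouring locally sparse graphs below the maximum degree, under a least eigenvalue condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Glauber dynamics on the $q$-colourings of an $n$-vertex graph whose maximum degree $\Delta$ may exceed $q$. Let $-\rho$ be the least eigenvalue of the graph. Suppose that $q=\Theta(\Delta)$, that $\Delta\ge c_1\ln n$ and that every neighbourhood has average degree at most $\Delta/c_1$, for a large constant $c_1$. We prove that if $qe^{-\Delta/q}\ge(1+\epsilon)\rho$, then the chain mixes in $O(n\ln n)$ steps from a polynomially warm start and in $O(n^2\ln q)$ steps from almost every colouring. A near-uniform colouring can then be generated in polynomial time. Frieze and Vera's condition on $q$ is the same inequality with $\Delta$ in place of $\rho$. If all codegrees are at most $\Delta/(c_1\ln n)$, we can replace $\rho$ by $\rho e^{-\rho/\Delta}$, and then fewer than $\Delta$ colours suffice whenever $\rho/\Delta$ is bounded away from $1$. For small $\rho/\Delta$ we need about $\Delta/\ln(\Delta/\rho)$ colours, which is asymptotically best possible for the warm start bound.

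**Keywords:** Graph Colourings, Glauber Dynamics, Least Eigenvalue

## 1 Introduction

Generating a random proper colouring is a standard test of the Markov Chain Monte Carlo method. Let $G=(V,E)$ have $n$ vertices and maximum degree $\Delta$, and let $\mathcal Q$ be its set of proper $q$-colourings. One step of the (heat bath) *Glauber dynamics* $(X_t)$ picks a uniformly random vertex and gives it a uniformly random colour among those absent from its neighbourhood. Jerrum [14] proved rapid mixing for $q>2\Delta$, and Vigoda [21] for $q>11\Delta/6$.

Dyer and Frieze [8] reached $q\ge(\alpha+\epsilon)\Delta$ for graphs of large girth and degree, where $\alpha\approx1.763$ solves $\alpha e^{-1/\alpha}=1$. Frieze and Vera [10] removed the girth condition. They call $G$ *$\gamma$-locally sparse* if each neighbourhood induces a graph of average degree at most $\gamma$. They proved $O(n\ln n)$ mixing for $q\ge(\alpha+\epsilon)\Delta$ when $\gamma\le\epsilon^2\Delta/10$ and $\Delta\ge c_1\ln n$.

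The range $q\ge\Delta+2$ is now well understood. After work of Chen and Liu [7], Li and Oveis Gharan [15] and Yang [22], Boban et al. [2] proved $O(n\ln n)$ mixing for $q\ge(1+\epsilon)\Delta$ on all graphs of large maximum degree. Mizgerd [17] proved polynomial mixing for all $q\ge\Delta+2$, and reports an independent proof by Shi and Shao.

Going below $\Delta$ calls for a further hypothesis, since for fixed even $q$ with $4\le q<\Delta$ approximate counting is NP-hard even on triangle-free graphs [11]. Hayes, Vera and Vigoda [12] go below $\Delta$ for planar graphs and, in part, for graphs whose *largest* eigenvalue is at most $\Delta^{1-\epsilon}$. Li and Yang [16] and Schiller [19] treat sparse random graphs with slightly more colours than the average degree. These results rely on the average degree being much smaller than $\Delta$, so none applies to a regular graph with $q\le\Delta$.

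Here we use the *least* eigenvalue of the adjacency matrix, which we denote by $-\rho$. Always $\rho\le\Delta$, and a connected graph attains equality only if it is regular and bipartite.

**Theorem 1.1** *For $0<\epsilon<1$ and $K\ge1$ there is $c_1=c_1(\epsilon,K)$ such that the following holds. Let $G$ be $\gamma$-locally sparse, with $\gamma\le\Delta/c_1$ and $\Delta\ge c_1\ln n$. Let $\epsilon\Delta\le q\le3\Delta$ and*
$$qe^{-\Delta/q}\ge(1+\epsilon)\rho.\tag{1}$$

*(a) If $\Pr(X_0=\sigma)\le n^K/|\mathcal Q|$ for all $\sigma\in\mathcal Q$, then the Glauber dynamics is within variation distance $n^{-K}$ of uniform after $O(n\ln n)$ steps.*

*(b) From all but a fraction $n^{-K}$ of the initial colourings, it is within this distance after $O(n^2\ln q)$ steps.*

*(c) Given only $G$ and $q$, one can sample within this distance of uniform using $O(n^2\ln n)$ Glauber steps on induced subgraphs of $G$.*

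**Theorem 1.2** *Suppose in addition that any two vertices have at most $\Delta/(c_1\ln n)$ common neighbours. Then Theorem 1.1 holds with (1) replaced by*
$$qe^{-\Delta/q}\ge(1+\epsilon)\rho e^{-\rho/\Delta}.\tag{2}$$

When $\rho=\Delta$, (1) is the condition of [10]. It allows $q<\Delta$ once $\rho/\Delta$ is bounded below $1/e$. For example, $0.58\Delta$ colours suffice if $\rho\le\Delta/10$, and $0.3\Delta$ if $\rho\le\Delta/100$. Since $\theta e^{-\theta}<1/e$ for $\theta<1$, condition (2) allows $q<\Delta$ once $\rho/\Delta$ is bounded below $1$. The restriction $q\le3\Delta$ only excludes a classical range.

Our conclusions are weaker than $O(n\ln n)$ mixing from every start, so for $q\ge(1+\epsilon)\Delta$ the theorem of [2] remains stronger. The gain is in the range of $q$, and in this range some starts must be excluded. For example, take a large prime $q$ and join $(i,x),(j,y)\in\mathbb F_q^2$ when $i\ne j$ and $x+y=ij$. This graph has $\Delta=q-1$, codegrees at most $1$ and $\rho\le\sqrt q+1$, yet the chain cannot leave the colouring $(i,x)\mapsto i$.

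As $\rho/\Delta\to0$, the least $q$ satisfying (1) is $(1+o(1))\Delta/\ln(\Delta/\rho)$. Taking $k$ large in the next theorem shows that this is the right threshold for (a), to first order.

**Theorem 1.3** *Fix an integer $k\ge2$ and $\beta>0$ with $e^\beta>k(1+\beta/2)$. There are graphs with $n\to\infty$, $\Delta\sim\ln^3n$, codegrees at most $2$ and $\rho\sim\Delta/(k-1)$, and integers $q\sim\Delta/\beta$, with the following property. From some initial distribution bounded by $n/|\mathcal Q|$, the distance from uniform stays bounded away from zero for $n^2/\ln^{10}n$ steps.*

The proof starts from the Bochner method [3], applied to colourings in [7, 15, 22]. We work one colour at a time, as Yang [22] does. The least eigenvalue plays the role it has for the hard-core model in [6].

The new difficulty is that the Bochner inequality is available only at typical colourings, while the chain itself may be reducible. We therefore kill the chain when some vertex runs short of colours. We show that the low eigenfunctions of the killed chain live on typical colourings, which leaves an interval free of eigenvalues. The second eigenvalue cannot jump across this interval when a vertex is added. A related induction, in which a crude bound is repeatedly sharpened, appears in [2].

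Implicit constants depend only on $\epsilon$, and in running times also on $K$. Since $n>\Delta\ge c_1\ln n$, we may assume that $n$ and $\Delta$ are large.

## 2 Preliminaries

We work with an arbitrary induced subgraph $H$ of $G$, while $n,\Delta,\gamma,\rho$ continue to refer to $G$. Each neighbourhood in $H$ spans at most $\gamma\Delta/2$ edges. By interlacing, the adjacency matrix $B$ of $H$ has its spectrum in $[-\rho,\Delta]$. Put
$$b=qe^{-\Delta/q}=\Theta(\Delta),\qquad\kappa=\epsilon/16,\qquad J=2K+10.$$

Let $\mu$ be uniform on the set $\mathcal Q(H)$ of proper colourings of $H$. Expectations and inner products of functions refer to $\mu$. Let $A_v=A(\sigma,v)$ be the set of colours that $\sigma$ does not use on $N(v)$, and let $a_v=a(\sigma,v)=|A_v|$.

A *move* is a pair $(\sigma,\sigma')$ of colourings differing at exactly one vertex $z$. Its *rate* is $r(\sigma,\sigma')=r(\sigma',\sigma)=1/a_z$. We write $\nabla f=f(\sigma')-f(\sigma)$ and abbreviate $\sum_{\sigma'}r(\sigma,\sigma')$ to $\sum'$.

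Let $P_v$ be the orthogonal projection that averages over the colour of $v$. Put $L_v=I-P_v$ and $L=\sum_vL_v$. The Glauber dynamics on $H$ has the positive semidefinite transition matrix $I-L/|V(H)|$, and
$$\mathcal E(f):=\langle f,Lf\rangle=\sum_v\|L_vf\|^2=\tfrac12\mathbf E\sum\nolimits'(\nabla f)^2.$$

Define
$$\mathcal S=\mathcal S(H)=\{\sigma\in\mathcal Q(H):a(\sigma,v)\ge b/2\text{ for all }v\in V(H)\}.$$
Let $L_{\mathcal S}$ be the operator $f\mapsto1_{\mathcal S}Lf$ on functions vanishing off $\mathcal S$. Denote its eigenvalues by $\lambda_1(H)\le\lambda_2(H)\le\cdots$.

Under the hypotheses of either Theorem 1.1 or Theorem 1.2, we will show that for every non-empty $H$,
$$\mathcal Q(H)\neq\emptyset\quad\text{and}\quad\mu(\mathcal S)\ge1-n^{-J},\tag{3}$$
$$L_{\mathcal S}\text{ has no eigenvalue in }[n^{-3},\kappa/2].\tag{4}$$
We first deduce the two theorems from these statements.

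**Lemma 2.1** *$\lambda_2(H)>\kappa/2$ for every non-empty $H$.*

**Proof** A single vertex has $\lambda_2=1$. Let $H$ be a smallest counterexample and let $v\in V(H)$. By (4), $\lambda:=\lambda_2(H)<n^{-3}$. In this proof we use counting measure in place of $\mu$, which leaves Rayleigh quotients unchanged.

Let $f$ lie in the span of the first two eigenfunctions, so that $\mathcal E(f)\le\lambda\|f\|^2$. For $\tau\in\mathcal Q(H-v)$ let $\tilde f(\tau)$ be the average of $f$ over the extensions of $\tau$, or $0$ if there are none. If $\tilde f(\tau)\ne0$ then $\tau\in\mathcal S(H-v)$ and $a(\tau,v)\ge b/2\ge2$. Also
$$\|f\|^2=\|P_vf\|^2+\|L_vf\|^2\le q\|\tilde f\|^2+\lambda\|f\|^2,$$
so $\|\tilde f\|^2\ge\|f\|^2/(2q)$.

Consider a move $\{\tau,\tau'\}$ on which $\tilde f$ is not identically zero. Some colour is available to $v$ in both colourings. Using it gives a move $\{\sigma,\sigma'\}$ in $H$ of at least the same rate, and
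$$(\tilde f(\tau)-\tilde f(\tau'))^2\le3\left(L_vf(\sigma)^2+(f(\sigma)-f(\sigma'))^2+L_vf(\sigma')^2\right).$$
The total rate out of $\tau$ is at most $n$. Hence $\mathcal E(\tilde f)\le3\mathcal E(f)+3n\|L_vf\|^2\le6n\mathcal E(f)$.

The functions $\tilde f$ therefore form a two-dimensional space with Rayleigh quotients at most $12nq\lambda$. This gives $\lambda_2(H-v)\le36/n<\kappa/2$, a contradiction. □

Let $\psi\ge0$ be the first eigenfunction of $L_{\mathcal S}$, scaled to have mean $1$.By (3), $\mathcal E(1_{\mathcal S})\le n^{1-J}$. By Lemma 2.1, the part of $1_{\mathcal S}$ orthogonal to $\psi$ has squared norm $O(n^{1-J})$. Thus $\|\psi-1\|=O(n^{(1-J)/2})$.

Start the chain from a density $h$ with respect to $\mu$, and let $p_t$ be the probability that one of $X_0,\dots,X_t$ lies outside $\mathcal S$. The chain killed outside $\mathcal S$ has mass $1-p_t$ and density
$$(I-L_{\mathcal S}/|V(H)|)^t(h1_{\mathcal S})=s\psi+g,\qquad\|g\|\le e^{-\kappa t/(2n)}\|h\|,$$
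for some scalar $s$. Taking means gives $|s-1|\le p_t+\|g\|$. Therefore
$$d_{TV}(X_t,\mu)\le p_t+e^{-\kappa t/(2n)}\|h\|+O(n^{(1-J)/2}).\tag{5}$$

For (a), we have $h\le n^K$, so stationarity of $\mu$ gives $p_t\le(t+1)n^{K-J}$. Apply (5) with $t=O(n\ln n)$.

For (b), we have $\|h\|\le q^{n/2}$, so take $t=O(n^2\ln q)$. The average of $p_t$ over all starts is at most $(t+1)n^{-J}$, and Markov's inequality completes the proof.

For (c), add the vertices one at a time. Given a colouring of $H-v$, give $v$ a random available colour and run $O(n\ln n)$ steps on $H$. Report failure if no colour is available. Suppose the input to this stage is exactly uniform. Then failure has probability at most $n^{-J}$ by Lemma 3.1 below, and otherwise the run starts from a density at most $2q$. By (5) the output is within $n^{-K-1}$ of uniform. The errors of the $n$ stages add.

## 3 Counting available colours in a random colouring

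The argument of [8, 10] uses the fact that every vertex has at least $q-\Delta$ available colours. We replace this fact by a counting induction of the kind used by Hurley and Pirot [13]. No eigenvalue condition is needed in this section.

**Lemma 3.1** *Fix $0<\delta\le e^{-1/\epsilon}/4$ and let $\epsilon\Delta\le q\le3\Delta$. Suppose that $\Delta$ is large and $\gamma/\Delta$ is small in terms of $\epsilon,\delta$. Let $v$ have degree $d$ in $H$, and let $\sigma$ be uniform in $\mathcal Q(H-v)$. Then, for some $c_0=c_0(\epsilon,\delta)>0$,*
$$\Pr\left(a(\sigma,v)<qe^{-d/q}-\delta q\right)\le e^{-c_0\Delta}.\tag{6}$$
*Consequently,*
$$|\mathcal Q(H)|/|\mathcal Q(H-v)|=\mathbf E\,a(\sigma,v)\ge qe^{-d/q}-2\delta q\ge b/2.\tag{7}$$

**Proof** We use induction on $|V(H)|$, which also shows that $\mathcal Q(H-v)\neq\emptyset$. Let $k=\lceil\delta q/8\rceil$ and let $t$ be a small constant multiple of $q$.

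For $w\in N(v)$, let $C(w)$ be the set of colours not used on the neighbours of $w$ outside $N(v)\cup\{v\}$. Call $w$ *short* if $|C(w)|<t$. A given $k$-set $U\subseteq N(v)$ is entirely short in at most
$$t^k|\mathcal Q(H-v-U)|\le(2t/b)^k|\mathcal Q(H-v)|$$
colourings, by (7) for smaller graphs. So the probability of $k$ or more short vertices is at most $2^\Delta(2t/b)^k$. Choose $t/q$ so that this is at most $e^{-\Delta}$.

Call $w$ *heavy* if it has more than $t/4$ neighbours in $N(v)$. There are at most $4\gamma\Delta/t\le k$ heavy vertices.

Condition on a colouring outside $N(v)$ with fewer than $k$ short vertices, and then on the colours of the short and heavy vertices. The remaining vertices $w\in N(v)$ receive a uniform proper colouring from lists of sizes $l_w\ge3t/4$.

Suppose instead that they choose from their lists independently. Let $d_w\le t/4$ be the degree of $w$ inside $N(v)$. The outcome is proper with probability at least
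$$\prod_w(1-d_w/l_w)\ge e^{-3\gamma\Delta/t}.$$
Fix $q'=q-2k$ colours not used on short or heavy vertices. By the arithmetic–geometric mean inequality, the expected number of these colours left unused is at least
$$q'\prod_w(1-1/l_w)^{l_w/q'}\ge q'e^{-d/q'}-O(\Delta/t)\ge qe^{-d/q}-\delta q/2.$$
Here we used that $xe^{-d/x}$ has derivative at most $1$.

Each choice affects this number by at most $1$. By the Azuma–Hoeffding inequality, the probability in (6) is therefore at most
$$e^{-\Delta}+\exp\left\{\frac{3\gamma\Delta}{t}-\frac{\delta^2q^2}{2\Delta}\right\}\le e^{-c_0\Delta}.\qquad\square$$

By (6) and (7), the number of colourings of $H$ with $a(\sigma,v)<b/2$ is at most $(b/2)e^{-c_0\Delta}|\mathcal Q(H-v)|\le e^{-c_0\Delta}|\mathcal Q(H)|$. A union bound proves (3).

## 4 Reducing the eigenvalue bound to stability

For a colouring $\sigma$ and a colour $c$, let $M_c=M_c(\sigma)$ be the matrix whose $(u,v)$ entry is $(a_ua_v)^{-1/2}$ if $uv$ is an edge and $c\in A_u\cap A_v$, and is $0$ otherwise. Call $\sigma$ *stable* if
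$$\sigma\in\mathcal S\quad\text{and}\quad M_c\succeq-(1-2\kappa)I\ \text{ for all }c.$$
Let $\mathcal U$ be the set of unstable colourings, and let $\mathcal U^+$ be the set of colourings at most one move from $\mathcal U$.

Given $f$, $\sigma$ and $c\in A_v$, let $g_v(c)$ be the value of $L_vf$ at the colouring obtained from $\sigma$ by giving $v$ colour $c$. Put
$$\Gamma(\sigma)=\sum_v\sum_{c\in A_v}\frac{g_v(c)^2}{a_v}.$$
Then $\mathbf E\Gamma=\mathcal E(f)$, and pointwise $\sum_v(L_vf)^2\le q\Gamma$ and $\Gamma\le\sum_vP_v(f^2)$.

**Lemma 4.1** *For every $f$, $\ \|Lf\|^2\ge\kappa\,\mathcal E(f)-O(n^2)\,\mathbf E(\Gamma1_{\mathcal U})$.*

**Proof** We have $\|Lf\|^2=\mathcal E(f)+\sum_{u\ne v}\langle L_uf,L_vf\rangle$. If $u,v$ are not adjacent, then $L_u,L_v$ are commuting projections and their term is non-negative.

For adjacent $u,v$ and a large constant $C_0$, put
$$R_{uv}(\sigma)=\frac1{a_ua_v}\sum_{c\in A_u\cap A_v}\left(g_u(c)g_v(c)-\frac{C_0}\Delta\left(g_u(c)^2+g_v(c)^2\right)\right).$$
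A *fibre* is the set of colourings with prescribed colours off $\{u,v\}$. We claim that every fibre $\mathcal F$ meeting $\mathcal S$ satisfies
$$\sum_{\sigma\in\mathcal F}L_uf(\sigma)L_vf(\sigma)\ge\sum_{\sigma\in\mathcal F}R_{uv}(\sigma).\tag{8}$$

All other fibres lie in $\mathcal U$. Summing over ordered adjacent pairs, we have $\sum_{u\sim v}(|L_ufL_vf|+|R_{uv}|)=O(n^2)\Gamma$ at every colouring. So (8) implies
$$\|Lf\|^2\ge\mathbf E\Big(\Big(\Gamma+\sum_{u\sim v}R_{uv}\Big)1_{\sigma\notin\mathcal U}\Big)-O(n^2)\mathbf E(\Gamma1_{\mathcal U}).$$
Let $x_c(v)=g_v(c)/\sqrt{a_v}$ if $c\in A_v$, and $0$ otherwise. At a stable colouring,
$$\Gamma+\sum_{u\sim v}R_{uv}\ge\sum_cx_c^T(I+M_c)x_c-O(\Gamma/\Delta)\ge\kappa\Gamma.$$
The lemma follows.

**Proof of (8).** Write $\mathcal F=\{(i,j)\in C_u\times C_v:i\ne j\}$, where $k=|C_u|$ and $l=|C_v|$ are at least $b/2$. Below, $c$ ranges over $C_u\cap C_v$, and we use the entrywise inner product of matrices.

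Regard $L_uf$ and $L_vf$ as $C_u\times C_v$ matrices $U$ and $W$, with zeros at the positions $(c,c)$. The columns of $U$ and the rows of $W$ sum to zero. Let $\phi(i)$ be the mean of row $i$ of $U$, and let $\chi(j)$ be the mean of column $j$ of $W$.

Let $\Pi$ be the orthogonal projection onto matrices with zero row and column sums. Then $\Pi U=U-\phi(i)$, $\Pi W=W-\chi(j)$ and $\langle U,W\rangle=\langle\Pi U,\Pi W\rangle$.

On $\mathcal F$, the difference $U-W=P_vf-P_uf$ is a function of $i$ minus a function of $j$. Hence $\Pi U-\Pi W=\Pi D$ for some $D$ supported on the positions $(c,c)$. If $d$ is the vector of these entries of $D$, then
$$\Big(1-\frac1k-\frac1l\Big)|d|^2\le|\Pi D|^2=\langle D,\Pi D\rangle=\sum_cd(c)(\chi(c)-\phi(c)).$$
By Cauchy–Schwarz, $|\Pi D|^2\le(1+O(1/\Delta))\sum_c(\phi(c)-\chi(c))^2$. The entries at $(c,c)$ also give $|\Pi U+\Pi W|^2\ge\sum_c(\phi(c)+\chi(c))^2$. By polarisation,
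$$\langle U,W\rangle\ge\sum_c\big(\phi(c)\chi(c)-O(e_c/\Delta)\big),\qquad e_c:=\frac1l\sum_jU(c,j)^2+\frac1k\sum_iW(i,c)^2.$$

At the colouring $(i,j)$ we have $g_u(c)=U(c,j)$, $g_v(c)=W(i,c)$ and $a_ua_v=(1+O(1/\Delta))kl$. So the product terms on the right of (8) total
$$\sum_c\sum_{i\ne j}\frac{U(c,j)W(i,c)}{a_ua_v}=\sum_c\big(\phi(c)\chi(c)+O(e_c/\Delta)\big).$$
Here Cauchy–Schwarz bounds both the change of denominator and the missing terms $i=j$. The squared terms total at least
$$\frac{C_0}\Delta\sum_c\frac{(k-2)\sum_jU(c,j)^2+(l-2)\sum_iW(i,c)^2}{kl}\ge\frac{C_0}{2\Delta}\sum_ce_c.$$
Thus (8) holds for large $C_0$. □

The next section proves the following lemma.

**Lemma 4.2** *If $f$ is a unit eigenfunction of $L_{\mathcal S}$ with eigenvalue $\lambda\le1$, then $\mathbf E(f^21_{\mathcal U^+})\le n^{-7}$.*

For such an $f$ we have
$$\mathbf E(\Gamma1_{\mathcal U})\le\sum_v\mathbf E(f^2P_v1_{\mathcal U})\le n^{-6}.$$
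Now $Lf=\lambda f$ on $\mathcal S$, and $(Lf)^2\le nq\Gamma$ everywhere. So $\|Lf\|^2\le\lambda^2+O(n^{-4})$. Lemma 4.1 then gives $\lambda(\kappa-\lambda)\le O(n^{-4})$, which proves (4).

## 5 Bounding the weight of the unstable colourings

Fix $f$ as in Lemma 4.2, and write $\Pr_f$ for the probability measure $f^2\mu$.

We first prove a concentration inequality for $\Pr_f$. It combines Stein's method for concentration [4, 18] with Agmon's weighted estimate for eigenfunctions [1]. A *flow* is a function $\omega$ on moves with $\omega(\sigma',\sigma)=-\omega(\sigma,\sigma')$. For matrices, $\|\cdot\|$ is the operator norm.

**Lemma 5.1** *Let $X$ be a function and $\omega$ a flow, both with values in the symmetric $d\times d$ matrices. Let $0<\eta\le1$ and $0<\tau\le\eta^2/16$. Suppose that at every $\sigma\in\mathcal S$,*
$$\Big\|X-\sum\nolimits'\omega\Big\|\le\eta,\qquad\sum\nolimits'\big(\omega^2+(\nabla X)^2\big)\preceq\tau I,\qquad\max_{\sigma'}\|\nabla X\|\le\tau.$$
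*Then $\Pr_f(\|X\|\ge3\eta)\le2d\,e^{-\eta^2/(16\tau)}$.*

**Proof** Put $t=\eta/(16\tau)$, $E=e^{tX}$, $F=\operatorname{tr}E$, $g=f\sqrt F$ and $Z=\|g\|^2$. A prime on a function denotes its value at $\sigma'$.

Consider a move from $\sigma\in\mathcal S$, so that $t\|\nabla X\|\le1$. Convexity of the trace exponential and the Golden–Thompson inequality give
$$t\operatorname{tr}(E\nabla X)\le F'-F\le\operatorname{tr}\big(E(e^{t\nabla X}-I)\big).$$
Thus $|\nabla F|\le2t\operatorname{tr}(E|\nabla X|)$. By Cauchy–Schwarz,
$$\sum\nolimits'(\nabla\sqrt F)^2\le\sum\nolimits'\frac{(\nabla F)^2}F\le4t^2\sum\nolimits'\operatorname{tr}\big(E(\nabla X)^2\big)\le4t^2\tau F.\tag{9}$$
We have the identity $(\nabla g)^2=\nabla f\,\nabla(fF)+ff'(\nabla\sqrt F)^2$, and $\langle fF,Lf\rangle=\lambda Z$. Using $2ff'\le f^2+f'^2$, the symmetry of $r$ and (9), we obtain
$$\mathcal E(g)\le(1+2t^2\tau)Z.\tag{10}$$

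Next consider
$$T:=\mathbf E\Big(f^2\sum\nolimits'\operatorname{tr}(\omega E)\Big)=\frac1{|\mathcal Q(H)|}\sum_{\{\sigma,\sigma'\}}r\left[(f^2-f'^2)\operatorname{tr}(\omega E)+f'^2\operatorname{tr}(\omega(E-E'))\right],$$
where each unordered move is oriented so that $|f|\ge|f'|$. The first term in the bracket is at most
$$2|f|\sqrt{\operatorname{tr}(\omega^2E)}\;|\nabla f|\sqrt F\le2|f|\sqrt{\operatorname{tr}(\omega^2E)}\left(|\nabla g|+|f||\nabla\sqrt F|\right).$$
For the second term we use the mean value trace inequality of [18],
$$|\operatorname{tr}(\omega(E-E'))|\le\frac t4\operatorname{tr}\big((\omega^2+(\nabla X)^2)(E+E')\big).$$
(To verify it, expand in eigenbases of $X$ and $X'$ and use $|e^x-e^y|\le|x-y|(e^x+e^y)/2$.) As $f'^2\le f^2$, the second term is at most
$$\frac t4\operatorname{tr}\big((\omega^2+(\nabla X)^2)(f^2E+f'^2E')\big).$$
Summing, and using Cauchy–Schwarz with (9) and (10), we get
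$$T\le2\sqrt{\tau Z}\left(\sqrt{(1+2t^2\tau)Z}+2t\sqrt{\tau Z}\right)+\frac{t\tau Z}4\le(2\sqrt\tau+8t\tau)Z\le\eta Z.$$

The first hypothesis now gives $\mathbf E\big(f^2\operatorname{tr}((X-2\eta I)e^{tX})\big)\le0$. The function $(x-2\eta)e^{tx}$ is at least $-e^{2t\eta}/t$ everywhere, and at least $\eta e^{3t\eta}$ for $x\ge3\eta$. Hence
$$\Pr\nolimits_f(\lambda_{\max}(X)\ge3\eta)\le\frac{de^{-t\eta}}{t\eta}\le de^{-t\eta}.$$
The same argument applies to $-X$. □

We build our flows from the Stein equation for the Poisson distribution [5]. For a vertex $w$ and a colour $c$, let $Y=Y_{w,c}$ be the number of neighbours of $w$ with colour $c$, and let
$$m=m_{w,c}=\sum_{y\in N(w)}\frac{1_{c\in A_y}}{a_y}.$$
Note that $\sum_cm_{w,c}\le\Delta$. On $\mathcal S$ and at one move from it, every $a_y$ is $\Theta(\Delta)$, so $m=O(1)$.

Fix $j\in\{0,1\}$ and define
$$\xi_{w,c}=e^{jm}(1_{Y=0}-e^{-m}),\qquad s(m,k)=e^{jm}\int_0^1x^{k-1}e^{-mx}\,dx\quad(k\ge1).$$
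For bounded $m$, both $s$ and $\partial s/\partial m$ are $O(1/k)$. Integration by parts gives
$$\xi_{w,c}=m\,s(m,Y+1)-Y\,s(m,Y),\tag{11}$$
where the last term is absent if $Y=0$.

If a move $(\sigma,\sigma')$ gives colour $c$ to a neighbour of $w$, put
$$\omega_{w,c}(\sigma,\sigma')=-\omega_{w,c}(\sigma',\sigma)=s(m(\sigma),Y(\sigma)+1).$$
On all other moves put $\omega_{w,c}=0$. Finally let
$$k_{zw}=|N(z)\cap N(w)|,\qquad\pi_{zw}=1_{z\sim w}+k_{zw}/\Delta,\qquad\nu_{w,c}=|\omega_{w,c}|+|\nabla\xi_{w,c}|.$$
We allow $z=w$. Observe that $\pi_{zw}\le2$ and $\sum_z\pi_{zw}\le2\Delta$.

**Lemma 5.2** *The following hold at every $\sigma\in\mathcal S$.*

*(i) $|\xi_{w,c}-\sum'\omega_{w,c}|$ is at most $O(1/\Delta)$ times the average of $1+k_{zw}$ over the neighbours $z$ of $w$ coloured $c$. It is zero if there are none.*

*(ii) A move at $z$ has $\sum_c\nu_{w,c}=O(\pi_{zw})$.*

*(iii) $\sum'\nu_{w,c}=O(1)$.*

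**Proof** A move at $z$ changes the vector $(1_{c\in A_y}/a_y)_c$ only if $y\sim z$, and then by $O(1/\Delta)$ in $\ell_1$ norm. Hence
$$\sum_c|\nabla m_{w,c}|=O(k_{zw}/\Delta).\tag{12}$$
Both $\omega_{w,c}$ and $\nabla Y_{w,c}$ vanish unless $z\sim w$ and $c$ is the old or new colour of $z$. This proves (ii).

For (i), the moves that increase $Y$ contribute $(m-O(Y/\Delta))\,s(m,Y+1)$ to $\sum'\omega_{w,c}$. The moves at a neighbour $z$ coloured $c$ have total rate $1-1/a_z$. By (12), they contribute
$$-s(m,Y)+O\left(\frac{1+k_{zw}}{\Delta Y}\right).$$
Summing and comparing with (11) gives (i).

For (iii), we have $\sum'|\omega_{w,c}|=O(1)$, since the moves that decrease $Y$ have total rate at most $Y$ and carry flow $O(1/Y)$. For any vertex $y$, the moves that change $1_{c\in A_y}$ have total rate at most $\max\{m_{y,c},1\}=O(1)$. The moves that change $1/a_y$ have total rate at most $\Delta$, and each changes it by $O(\Delta^{-2})$. Therefore $\sum'|\nabla1_{Y=0}|=O(1)$ and $\sum'|\nabla m_{w,c}|=O(1)$, as required. □

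**Proof of Lemma 4.2** Let $\eta=\eta(\epsilon)$ be small, and then let $c_1$ be large. Put $\zeta=(1+\epsilon/4)/(1+\epsilon)$, so that $\zeta\le\sqrt\zeta\le1-2\kappa$.

*The case of Theorem 1.1.* Take $j=0$. For fixed $w$ put
$$X=\frac1\Delta\sum_c\xi_{w,c},\qquad\omega=\frac1\Delta\sum_c\omega_{w,c}.$$
By convexity,
$$a_w=\Delta X+\sum_ce^{-m_{w,c}}\ge\Delta X+b.$$
By (i) and local sparsity,
$$\Big|X-\sum\nolimits'\omega\Big|=O(\Delta^{-2})\sum_{z\in N(w)}(1+k_{zw})=O\Big(\frac{1+\gamma}\Delta\Big)\le\eta.$$
Since $\sum_z\pi_{zw}^2\le4\Delta$, (ii) shows that Lemma 5.1 applies with $d=1$ and $\tau=O(1/\Delta)$.

Take a union bound over $w$. Outside a set of $\Pr_f$-measure $n^{-8}$, both $\sigma$ and every colouring one move from it satisfy
$$a_w\ge b-4\eta\Delta\quad\text{for all }w.\tag{13}$$
Such colourings lie in $\mathcal S$. As $B\succeq-\rho I$, they also satisfy $M_c\succeq-\rho(b-4\eta\Delta)^{-1}I$. If (1) holds, this is at least $-\zeta I$, so they are stable.

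*The case of Theorem 1.2.* We may assume that (1) fails, so $\rho=\Omega(\Delta)$. We still have (13). Let $D=\Delta/(c_1\ln n)\ge1$ be the codegree bound.

Take $j=1$ and fix $c$. Let $B_w$ be column $w$ of $B$ and put $T_w=B_wB_w^T/\Delta^2$. Then $T_w\succeq0$ and $\sum_wT_w\preceq I$. Set
$$X=\sum_w\xi_{w,c}T_w,\qquad\omega=\sum_w\omega_{w,c}T_w,\qquad W=\sum_w\nu_{w,c}T_w.$$
By (i), $\|X-\sum'\omega\|=O(D/\Delta)\le\eta$.

The norm of $\sum_{w\in N(z)}T_w$ equals that of the principal submatrix of $B^2/\Delta^2$ on $N(z)$, whose row sums are at most $(1+D)/\Delta$. Also $\|T_z\|\le1/\Delta$, and $k_{zw}\le D$ for $w\ne z$. So (ii) gives $\|W\|=O(D/\Delta)$ for every move from $\mathcal S$. By (iii), $\sum'W\preceq O(1)I$.

Both $\omega$ and $\nabla X$ lie between $-W$ and $W$. Each therefore has the form $W^{1/2}CW^{1/2}$ with $\|C\|\le1$, and so has square at most $\|W\|W$. Hence Lemma 5.1 applies with $d\le n$ and $\tau=O(1/(c_1\ln n))$.

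Write $m_w=m_{w,c}$ and $\Lambda=\operatorname{diag}(1_{c\in A_w}e^{m_w})$, so that $\Delta^2X=B(\Lambda-I)B$. Outside a set of $\Pr_f$-measure $2n^{-8}$, both $\sigma$ and every colouring one move from it satisfy (13) and, for all $c$,
$$\|B(\Lambda-I)B\|\le4\eta\Delta^2.\tag{14}$$
It remains to show that (13) and (14) imply stability.

Let $x$ be a unit eigenvector of $\Lambda^{1/2}B\Lambda^{1/2}$ with eigenvalue $s\ne0$, and let $y=B\Lambda^{1/2}x$. Then $\Lambda^{1/2}y=sx$, so $|y|\ge|s|\,\|\Lambda\|^{-1/2}$. Moreover
$$(sI-B)y=B(\Lambda-I)B\Lambda^{1/2}x.$$
By (14), $|s|\operatorname{dist}(s,[-\rho,\Delta])=O(\eta\Delta^2)$. Since this distance is at most $|s|$, it is $O(\sqrt\eta\,\Delta)$.

We obtain $M_c$ from $\Lambda^{1/2}B\Lambda^{1/2}$ by multiplying on both sides by $\operatorname{diag}((a_we^{m_w})^{-1/2})$. Put $\theta=\rho/\Delta$ and $h_w=e^{\theta-m_w}$. For small $\eta$, (2) and (13) give, for every vector $x$,
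$$-\zeta\sum_wh_wx_w^2\le x^TM_cx\le\frac\zeta\theta\sum_wh_wx_w^2.\tag{15}$$
The inequality $2x_ux_w/\sqrt{a_ua_w}\le x_u^2/a_w+x_w^2/a_u$ gives
$$x^TM_cx\le\sum_wm_wx_w^2.\tag{16}$$

We interpolate between the two upper bounds, using weights similar to those in [9]. A vertex with $m_w=0$ has a zero row in $M_c$, so discard it. For the others put $y_w=(\zeta h_w/(\theta m_w))^{1/4}$, $x_w^+=|x_w|y_w$ and $x_w^-=|x_w|/y_w$. Apply Cauchy–Schwarz over the non-negative entries of $M_c$, then (16) to $x^+$ and (15) to $x^-$:
$$|x^TM_cx|\le\sqrt{(x^+)^TM_cx^+\cdot(x^-)^TM_cx^-}\le\sqrt\zeta\sum_wx_w^2\sqrt{h_wm_w/\theta}.$$
Since $m_w=\theta-\ln h_w$ and $-h\ln h\le1-h$,
$$\sqrt{h_wm_w/\theta}\le\frac{1+h_wm_w/\theta}2\le\frac{1+\theta-(1-\theta)h_w}{2\theta}.$$
Average this bound on $-x^TM_cx$, with weight $2\theta/(1+\theta)$, and the bound $\sqrt\zeta\sum_wh_wx_w^2$ from (15), with weight $(1-\theta)/(1+\theta)$. The terms in $h_w$ cancel, leaving $M_c\succeq-\sqrt\zeta\,I$. So the colouring is stable. □

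This completes the proofs of Theorems 1.1 and 1.2.

## 6 Bounding the number of colours from below

We prove Theorem 1.3. Split $n$ vertices into equal parts $V_1,\dots,V_k$, and put $d=\ln^3n$ and $q=\lfloor d/\beta\rfloor$. Join vertices in different parts independently with probability $p=dk/((k-1)n)$.

With high probability all degrees are $(1+o(1))d$. There is also no $K_{2,3}$, since $n^5p^6\to0$, so the graph is $2$-locally sparse. The matrix Bernstein inequality [20] gives $\|B-\mathbf EB\|=O(\sqrt{d\ln n})$, and hence $\rho\sim d/(k-1)$.

We first bound $|\mathcal Q|$ from below. Fix a small $w>0$ and let $s=w/(1+\beta/2)$. Reserve a separate set of $\lfloor sq/k\rfloor$ colours for each part. Choose a set $U$ of $\lfloor wn\rfloor$ vertices and give each a colour reserved for its part. Colour $G-U$ with the other $q'\sim(1-s)q$ colours.

Applying (7) vertex by vertex, with $\delta$ arbitrarily small, shows that $G-U$ has at least
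$$q'^{\,n-|U|}\exp\{-e(G-U)/q'-o(n)\}$$
colourings, where $e(G-U)$ is its number of edges. The mean of $e(G-U)$ over $U$ is $(1+o(1))(1-w)^2dn/2$. By Jensen's inequality,
$$\begin{aligned}\frac1n\ln\frac{|\mathcal Q|}{q^n}&\ge w\ln\frac s{kw}+(1-w)\ln\frac{1-s}{1-w}-\frac{\beta(1-w)^2}{2(1-s)}-o(1)\\&=-\frac\beta2+w\big(\beta-\ln(k(1+\beta/2))\big)+O(w^2)-o(1).\end{aligned}$$
The coefficient of $w$ is positive. So $|\mathcal Q|\ge q^ne^{-(1-4\eta)\beta n/2}$ for some constant $\eta>0$.

For $\sigma:V\to[q]$ let $x_{i,c}=(qk/n)|\sigma^{-1}(c)\cap V_i|$. Call $\sigma$ *balanced* if $\sum_c(1-x_{i,c})_+\le\eta q$ for every $i$. In that case $\sum_cx_{i,c}x_{j,c}\ge(1-2\eta)q$ for $i\ne j$. A balanced $\sigma$ is therefore proper with probability at most $e^{-(1-2\eta)\beta n/2}$. By Markov's inequality, we can fix a graph with all the above properties in which only $o(|\mathcal Q|)$ proper colourings are balanced.

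Put $\eta_1=\eta/(4k)$. By symmetry among the colours, some $x=x_{i,1}$ has $\mathbf E(1-x)_+\ge2\eta_1$. Since $\mathbf Ex=1$ and $0\le x\le q$,
$$\mu(x\le1-\eta_1)\ge\eta_1,\qquad\mu(x\ge1)\ge\eta_1/q.$$
Start the chain from $\mu$ conditioned on $x\ge1$. This distribution has density at most $q/\eta_1\le n$.

For the stationary chain, spectral decomposition and the inequality $1-\lambda^t\le t(1-\lambda)$ give
$$\mathbf E(x(X_t)-x(X_0))^2\le t\,\mathbf E(x(X_1)-x(X_0))^2\le t(qk/n)^2.$$
From our start, then, $\Pr(x(X_t)\le1-\eta_1)=O(tq^3/n^2)$. This is $o(1)$ for $t\le n^2/\ln^{10}n$, so the variation distance is at least $\eta_1-o(1)$. □
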